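# CAN A NETWORK MAKE ITS OWN PROJECTION LAYER ILL-CONDITIONED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A projection layer is cheap when the face it lands on is well conditioned. That face is chosen by the backbone, which reads the same context that defines the constraints, so randomness in the context offers no obvious protection. We determine how much damage the backbone can do. Consider an arbitrary closed convex set cut by $m$ equalities whose right-hand side has Gaussian noise of size $\sigma$, and outputs of size at most $R$. The reduced backward system has condition number of order $\varepsilon^{-2}$ or worse with probability $\mathcal O(m^{1/4}R\varepsilon/\sigma+\Gamma^2\varepsilon^2)$, where $\Gamma^2$ is the mean-square Jacobian norm of the backbone. Both terms are attained. For a ReLU backbone of depth $L$ and width $W$ the probability is $\mathcal O((W+1)^Lm^{1/4}R\varepsilon/\sigma)$ *for every choice of weights*, and the power of $W$ is optimal. The same bounds govern the linear convergence of Dykstra's algorithm and Douglas–Rachford splitting from a cold start. Some restriction on the backbone is necessary: on a well-scaled parametric linear program, a constant backbone gives polynomial conditioning and every optimal backbone gives exponential conditioning.

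## 1 INTRODUCTION

Networks used in control, planning and resource allocation often enforce constraints by projecting their output (Amos & Kolter, 2017; Grontas et al., 2026). Given a context $x\in\mathbb R^m$ and a backbone $f:\mathbb R^m\to\mathbb R^d$, the layer returns

$$\bar y=\Pi_{\mathcal C(x)}(f(x)),\qquad \mathcal C(x)=\mathcal C_1(x)\cap\mathcal C_2,\qquad \mathcal C_1(x)=\{z:Az=x\}. \tag{PL}$$

The Active-Set Projection Layer (ASPL; Anonymous, 2027) identifies the face containing $\bar y$ and differentiates (PL) with one solve in a reduced matrix $K_{\mathbf{NN}}$. Its guarantees depend on three constants: the condition number of $K_{\mathbf{NN}}$, the contraction rate of the forward solver, and an identification radius. All three depend on where the backbone puts its output, and training changes the backbone. We ask how bad the backbone can make them.

Earlier work controls such constants in three ways. *Instance-wise analyses* obtain identification or linear convergence from error bounds and related regularity conditions (Liang et al., 2017; Wang & Pong, 2023; Díaz et al., 2026; Ding et al., 2026), with moduli that can be arbitrarily poor. *Genericity theorems* give regularity for almost every perturbation (Drusvyatskiy et al., 2016), without a rate. *Smoothed and average-case analyses* give polynomial bounds for random matrices, costs or added quadratics (Dunagan et al., 2011; Anagnostides & Sandholm, 2024; Xiong, 2025; Friedlander, 2026; Cortild & Cartis, 2026). In those models nothing is chosen adversarially after the noise is drawn. Even the adaptive adversary of Haghtalab et al. (2021) sees only past noise. A backbone sees the current noise and then picks the objective.

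For a fixed raw output, the Lagrange multiplier is a monotone function of the context. A backbone destroys this monotonicity, but only by the *square* of its own increment. We turn this observation into sharp tail bounds. Our contributions are:

**(C1) Sensitivity bound (Theorem 1).** The backbone raises the bound on the probability of an ill-conditioned projection by $\mathcal O(\Gamma^2\varepsilon^2)$. No Slater point, partial smoothness or Hoffman constant is needed.

**(C2) Architecture bound (Theorem 2).** For piecewise affine backbones, the number of pieces along a line bounds the same probability, whatever the weights.

**(C3) Convergence and identification (Theorems 3 and 4).** These bounds control the reduced backward system and both forward solvers. For boxes, a slight perturbation of the raw output also gives identification.

**(C4) Hard instances (Proposition 1 and Theorem 5).** Successful training can force exponential ill-conditioning, and both terms of Theorem 1 are optimal.

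## 2 FRAMEWORK

### 2.1 The layer and its reduced system

**Assumption A (Convex slices).** *The set $\mathcal C_2\subseteq\mathbb R^d$ is nonempty, closed and convex, and $AA^\top=I_m$.*

**Assumption B (Random context).** *The context is $x\sim\mathcal N(x_0,\sigma^2I_m)$.*

The center $x_0$ may be random and independent of the noise, since our upper bounds can be averaged over it. Any equality system of full row rank with a nondegenerate Gaussian right-hand side is therefore covered, after its rows are orthonormalized. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants.

Let $P=I-A^\top A$, $y=Pf(x)$ and $u_0=y+A^\top x$. The point $u_0$ is the projection of $f(x)$ onto $\mathcal C_1(x)$, and it has the same projection $\bar y$ onto $\mathcal C(x)$. A *multiplier* is a vector $\lambda$ such that $u^\star=u_0+A^\top\lambda$ satisfies $\Pi_{\mathcal C_2}(u^\star)=\bar y$. When $Q=D\Pi_{\mathcal C_2}(u^\star)$ exists, it is symmetric with $0\preceq Q\preceq I$. We then set

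$$K=P+Q(I-P)=I-(I-Q)A^\top A,\qquad H=AQA^\top=I-A(I-Q)A^\top. \tag{1}$$

As Anonymous (2027) observes, $K$ is block lower-triangular with respect to $\ker(I-Q)$ and its orthogonal complement. Its diagonal blocks are $I$ and the reduced matrix $K_{\mathbf{NN}}$. By (1), $K_{\mathbf{NN}}$ and $H$ have the same eigenvalues apart from $1$.

### 2.2 Regular contexts

One property of the convex value function

$$V_y(x')=\min\{\tfrac12|Pz-y|^2:z\in\mathcal C(x')\}\in[0,\infty]$$

will control both passes. Fix $R>0$ and $0<\varepsilon\le1/2$.

**Definition 1 (Bounded and regular contexts).** *Let $\mathcal C(x)\ne\emptyset$ and $y=Pf(x)$. The context $x$ is* bounded *if $|y|\le R$ and $|P\bar y|\le R$. It is* $\varepsilon$-regular *if some $\lambda$ with $|\lambda|\le R/\varepsilon$ satisfies*

$$V_y(x+h)\le V_y(x)+\langle\lambda,h\rangle+\frac{|h|^2}{2\varepsilon^2}\qquad\text{for all }|h|\le\varepsilon R. \tag{2}$$

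*We write $p_\varepsilon(f)$ for the probability that $x$ is bounded and not $\varepsilon$-regular.*

Boundedness concerns only the size of the layer's input and output. In (2) the raw output is frozen at its value for $x$, because that is the problem the solver receives.

### 2.3 Limits on the backbone

**Theorem 1 (Sensitivity bound).** *Under Assumptions A and B, let $f$ be locally Lipschitz and let $\Gamma^2=\mathbb E\|Df(x)\|_F^2$. Then*

$$p_\varepsilon(f)\le C\Big(\frac{m^{1/4}R\varepsilon}{\sigma}+\Gamma^2\varepsilon^2\Big).$$

The bound does not depend on $\mathcal C_2$, $A$ or $d$. It uses an average Jacobian norm, which can be estimated from samples. For ReLU networks even this quantity can be removed.

Call $f$ *$n$-piecewise affine* if it is affine on each cell of a finite partition of $\mathbb R^m$ into convex sets, and every line meets at most $n$ cells. Continuity is not required. The activation regions of a ReLU network with $L$ hidden layers of width $W$ give $n\le(W+1)^L$, since each layer cuts each interval of a line into at most $W+1$ parts.

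**Theorem 2 (Architecture bound).** *Under Assumptions A and B, every $n$-piecewise affine backbone satisfies*

$$p_\varepsilon(f)\le C\,\frac{n\,m^{1/4}R\varepsilon}{\sigma}.$$

Theorem 2 holds for all weights. It therefore applies at test time and at every step of training on fresh minibatches, for any loss and optimizer.

## 3 CONVERGENCE AND IDENTIFICATION

We run both solvers on $u_0$. Dykstra's algorithm for (PL) is

$$z_k=\Pi_{\mathcal C_2}(u_0+A^\top\mu_k),\qquad \mu_{k+1}=\mu_k-(Az_k-x),\qquad\mu_0=0. \tag{3}$$

The Douglas–Rachford iteration used in ASPL, with $\omega\in(0,2)$, is

$$z_k=\Pi_{\mathcal C_2}\big(\tfrac12(s_k+u_0)\big),\qquad s_{k+1}=s_k+\omega\big(\Pi_{\mathcal C_1(x)}(2z_k-s_k)-z_k\big),\qquad s_0=u_0. \tag{4}$$

**Theorem 3 (Both passes at a regular context).** *Under Assumption A, let $x$ be bounded and $\varepsilon$-regular. Then $\lambda$ is the unique multiplier, and the following hold.*

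*(a) If $Q$ exists, then $H\succeq\frac12\varepsilon^2I$ and $\operatorname{cond}K_{\mathbf{NN}}\le5\varepsilon^{-2}$.*

*(b) Iteration (3) satisfies $|z_k-\bar y|\le|\mu_k-\lambda|\le(1-\varepsilon^2/4)^kR/\varepsilon$.*

*(c) With $s^\star=\bar y+A^\top\lambda$, iteration (4) satisfies*
$$|z_k-\bar y|\le|s_k-s^\star|\le\big(1-\omega(2-\omega)\varepsilon^2/18\big)^k\,2R/\varepsilon.$$

The rates hold from the first iteration. Outside an event of probability $p$, every bounded context therefore has condition number $\mathcal O(\kappa)$ and linear rate $1-\Omega(1/\kappa)$, where

$$\kappa=1+\min\Big\{\frac{\sqrt m\,R^2}{\sigma^2p^2}+\frac{\Gamma^2}{p},\ \ \frac{n^2\sqrt m\,R^2}{\sigma^2p^2}\Big\}. \tag{5}$$

Strict complementarity behaves differently, because even a constant backbone can sit exactly on a bound. A small perturbation of the raw output repairs this at logarithmic cost and leaves the constraints unchanged.

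**Theorem 4 (Identification).** *Under Assumption A, let $\mathcal C_2=\prod_i[l_i,b_i]$ with $-\infty\le l_i<b_i\le\infty$. Use the raw output $f(x)+\tau\xi$, where $0<\tau\le R$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $x$. For $p\in(0,1)$, the following holds outside an event of probability $p$. If the context is bounded and $\varepsilon$-regular, then the projection is differentiable at the raw output, and (3) and (4) clip exactly the active coordinates for all*

$$k\ge C_\omega\,\varepsilon^{-2}\ln\frac{dR}{\varepsilon p\tau},$$

*where $C_\omega$ depends only on $\omega$. From then on the reduced backward pass is exact.*

Conditionally on $\xi$, the perturbed backbone has the same $\Gamma$ and $n$. The iteration count is thus $\mathcal O(\kappa)$ up to the logarithm.

## 4 HARD INSTANCES

The first instance is an affine set intersected with an orthant, and it has a linear training loss.

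**Proposition 1 (Optimal training can force ill-conditioning).** *For each $k\ge2$ there is an instance with $m=k$, $\mathcal C_2=\mathbb R_{\ge0}^{2k}$, $\sigma=1/(30\sqrt{\ln k})$, $R=2\sqrt k$ and a cost vector $\mathbf c$ such that:*

*(a) Every backbone minimizing $\mathbb E\langle\mathbf c,\bar y\rangle$ over all measurable maps almost surely selects a face with $\|K_{\mathbf{NN}}^{-1}\|\ge2^k$.*

*(b) A ReLU network of depth $k$ and width $2k$ is such a minimizer, and it satisfies strict complementarity almost surely. For this network and for $f=0$, the context is bounded with probability at least $1-2k^{-3}$.*

For $f=0$ and fixed $p$, (5) gives $\kappa=\mathcal O(k^{3/2}\ln k)$ on the same instance. The exponential growth is therefore caused by the backbone.

Call a context *$\varepsilon$-singular* if it is bounded, $Q$ exists, and $H$ has an eigenvalue below $\varepsilon^2/2$. By Theorem 3(a), such a context is not $\varepsilon$-regular. Moreover $\|K_{\mathbf{NN}}^{-1}\|>2\varepsilon^{-2}$, and the map (3), whose derivative is $I-H$, has local contraction factor above $1-\varepsilon^2/2$. Appending a coordinate fixed at zero makes $\|K_{\mathbf{NN}}\|\ge1$, so the inverse norm also bounds the condition number from below.

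**Theorem 5 (Matching lower bounds).**

*(a) Let $k\ge2$, $\varepsilon=2^{1-k}$, $\sigma\ge1$ and $R=3$. There are a polyhedral instance with $m=1$ and a Lipschitz, $n$-piecewise affine backbone with $n=2^k+2$ such that*
$$\mathbb P(\varepsilon\text{-singular})\ge\max\Big\{\frac{\Gamma^2\varepsilon^2}{5},\ \frac{nR\varepsilon}{20\sigma}\Big\}.$$
*If $k=L\ell$, the backbone is a ReLU network of depth $L$ and width $2^\ell+k+1$.*

*(b) For all $m,R,\sigma,\varepsilon$ there is a polyhedral instance such that $f=0$ satisfies*
$$\mathbb P(\varepsilon\text{-singular})\ge c\min\{1,\ m^{1/4}R\varepsilon/\sigma\}.$$

In (a) the first term of Theorem 1 is exponentially smaller than the probability, so each term is needed. At fixed depth $L$, (a) also attains the conditioning $W^{2L}$ permitted by (5).

## 5 CONCLUSION

A backbone can steer its projection layer onto badly conditioned faces, but only as far as its mean-square Jacobian and its number of linear pieces allow. Theorem 2 is sharp for $m=1$ and for $n=1$. We do not know whether the product $n\,m^{1/4}$ is attained when both factors are large.

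The results need convexity and noise in every equality, including equalities created by slack variables. They concern contexts drawn independently of the weights, so they do not cover a memorized training set. Identification is proved only for boxes.

# Appendix

## A1 ADDENDUM TO SECTION 1: PRELIMINARIES AND RELATED WORK

### A1.1 Gaussian preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$, $\varphi$ its density, and $\xi\sim\gamma$. Put

$$X_t=e^{-t}x+s_t\xi,\qquad s_t^2=1-e^{-2t},\qquad U_tw(x)=\mathbb E\,w(X_t).$$

Then $t\le s_t^2\le2t$ for $t\le1/2$. For a nonnegative Radon measure $\nu$, let $U_t\nu(x)$ be the integral of the Lebesgue density of $X_t$ against $\nu$. We use three standard facts. In the first two, $w$ is bounded, locally Lipschitz and vector-valued.

**(F1) Poincaré inequality.** $\mathbb E|w(X_t)-U_tw(x)|^2\le s_t^2\,U_t\|Dw\|_F^2(x)$.

**(F2) Square function.** Let $G_w=\int_0^\infty|\partial_tU_tw|^2dt$. The Hermite expansion gives $\int G_w\,d\gamma=\frac12\int\|Dw\|_F^2\,d\gamma$. Cauchy–Schwarz gives $|U_tw-w|^2\le tG_w$ pointwise.

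**(F3) Maximal ergodic inequality.** With $\nu^*=\sup_{T>0}T^{-1}\int_0^TU_t\nu\,dt$, we have $\gamma\{\nu^*>a\}\le2a^{-1}\int\varphi\,d\nu$. For measures with a density this is the Hopf–Dunford–Schwartz theorem (Dunford & Schwartz, 1958, §VIII.7). In general, apply that theorem to $U_\delta\nu$, whose $L^1(\gamma)$ norm is $\int\varphi\,d\nu$, and use $\int_\delta^T\uparrow\int_0^T$ as $\delta\downarrow0$.

### A1.2 Sources of the techniques

The factor $m^{1/4}$ comes from Ball's (1993) bound on Gaussian surface area, which Dunagan et al. (2011) also use. Lemma 1 adapts Ball's line-counting idea to partitions. That monotone maps have measures as derivatives is classical (Alberti & Ambrosio, 1999). The use of semigroup maximal inequalities to avoid dimensional constants follows Stein & Strömberg (1983) and Ambrosio et al. (2018).

The route from quadratic growth to linear convergence in Theorem 3 is standard (Drusvyatskiy & Lewis, 2018). Theorem 4 is an isolation argument in the style of Beier & Vöcking (2006). The hard instances use the tent map, as in Telgarsky (2016), and the random polytopes of Nazarov (2003). The new element is the treatment of an objective that depends on the noise.

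## A2 ADDENDUM TO SECTION 2: PROOFS

Translate $\mathcal C_2$ by $-A^\top x_0$ and divide all lengths by $\sigma$. This preserves $\Gamma$, $n$ and $\varepsilon$ and replaces $R$ by $R/\sigma$. We may therefore assume $x\sim\gamma$.

### A2.1 Convex cells

**Lemma 1.** *Let $S_j$ be finitely many disjoint convex sets, at most $n$ of which meet any line.*

*(a) The shell $E_r=\bigcup_j\{x\in S_j:\operatorname{dist}(x,S_j^c)\le r\}$ has $\gamma(E_r)\le Cnm^{1/4}r$.*

*(b) If $f_j$ is affine and $|f_j|\le R$ on $S_j$, then $\sum_j\gamma(S_j)\|Df_j\|_F\le Cnm^{1/4}R$.*

*(c) For convex $\Omega$ and $0<t\le1/2$, the convex set $\Omega_t=\{x:(1+t)x,\ (1-t)x\in\Omega\}\subseteq\Omega$ has $\gamma(\Omega\setminus\Omega_t)\le C\sqrt m\,t$.*

*Proof.* Let $T^2=1/(2\sqrt m)$. Take independent $\xi,Y\sim\gamma$ and $v$ uniform on $\{1,1-T^2\}$, and put $Z_t=\sqrt v\,\xi+tY$.

Fix $t\in[0,T]$ and let $a=v+t^2$. Given $v$, the density of $Z_t$ relative to $\gamma$ is $a^{-m/2}e^{(1-1/a)|x|^2/2}$. Since $\ln a+1/a-1\le(a-1)^2/a\le1/(2m)$, this density is at least $e^{-1/4}$ on $|x|^2=m$. It is nondecreasing in $|x|$ for one value of $v$ and nonincreasing for the other. Hence the law of $Z_t$ dominates $\gamma/3$. Also, given $(v,Z_t)$, the vector $Y$ is Gaussian with covariance $(v/a)I\succeq I/2$.

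(a) If $Z_t\in E_r\cap S_j$, a supporting hyperplane gives a unit vector $e$ with $\langle e,x'-Z_t\rangle\le r$ for all $x'\in S_j$. With conditional probability at least $c$ we have $|\langle e,Y\rangle|\ge1$. In that case $t$ is within $r$ of an endpoint of the interval $\{t'\in\mathbb R:Z_{t'}\in S_j\}$. On each line such times have total length at most $2nr$. Integrating over $t\in[0,T]$ gives $cT\gamma(E_r)\le2nr$.

(b) On each line, $\sum_j\int_0^T1_{S_j}(Z_t)\,|Df_jY|\,dt\le2nR$. A Gaussian vector with covariance $\Sigma$ has expected norm at least $c\sqrt{\operatorname{tr}\Sigma}$. Thus $\mathbb E[\,|Df_jY|\mid v,Z_t]\ge c\|Df_j\|_F$, and taking expectations proves the claim.

(c) Each ray from the origin meets $\Omega$ in an interval. On that ray, membership in $\Omega\setminus\Omega_t$ confines $\ln|x|$ to two intervals of total length at most $3t$. The variable $\ln|x|$ is independent of the ray and has density at most $C\sqrt m$. □

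### A2.2 Proof of Theorem 1

Step 1 bounds the failure of monotonicity, and Step 2 cuts off nearly infeasible contexts. Step 3 bounds the average divergence of the multiplier. Steps 4 and 5 convert this average into (2) at every scale.

**Step 1: approximate monotonicity.** Replace $\mathcal C_2$ by $\mathcal C_2\cap\{|Pz|\le R\}$. Replace $f$ by the projection of $Pf$ onto the ball of radius $R$, which does not increase $\Gamma$. At a bounded context, $y$ and $V_y(x)$ are unchanged and $V_y(x+h)$ can only increase. It therefore suffices to prove regularity for the new problem on most of the closed convex set $\Omega=A\mathcal C_2$, which contains all bounded contexts. On $\Omega$ we have $0\le V_y\le M:=2R^2$ whenever $|y|\le R$.

For $x\in\operatorname{int}\Omega$, let $\lambda(x)$ be the least-norm subgradient of $V_{f(x)}$ at $x$. This field is measurable, and

$$\langle\lambda(x),h\rangle\le M\qquad\text{whenever }x+h\in\Omega. \tag{6}$$

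In particular it is locally bounded. Define the nonnegative convex function

$$\Delta_x(h)=V_{f(x)}(x+h)-V_{f(x)}(x)-\langle\lambda(x),h\rangle.$$

We claim that for $x$ and $x'=x+h$ in $\operatorname{int}\Omega$,

$$0\le\Delta_x(h)\le\langle\lambda(x')-\lambda(x),h\rangle+\tfrac12|f(x')-f(x)|^2. \tag{7}$$

Write $y,y'$ for the two raw outputs, $z,z'$ for their projections, and $b=Pz$, $b'=Pz'$. The point $z'$ minimizes $\frac12|P\cdot-y'|^2-\langle\lambda(x'),A\,\cdot\rangle$ over $\mathcal C_2$. Testing its optimality condition at $z$ gives $\langle b'-y',b'-b\rangle\le\langle\lambda(x'),h\rangle$. Therefore

$$\begin{aligned}V_y(x')-V_y(x)&\le\tfrac12|b'-y|^2-\tfrac12|b-y|^2=\langle b'-y,b'-b\rangle-\tfrac12|b'-b|^2\\&\le\langle\lambda(x'),h\rangle+\langle y'-y,b'-b\rangle-\tfrac12|b'-b|^2\\&\le\langle\lambda(x'),h\rangle+\tfrac12|y'-y|^2,\end{aligned}$$

which proves (7).

Now take $h=te_i$ in (7), divide by $t^2$, and integrate against a nonnegative test function. Letting $t\to0$ and summing over $i$ shows that the distribution $\operatorname{div}\lambda+\frac12\|Df\|_F^2$ is nonnegative on $\operatorname{int}\Omega$. It is therefore a Radon measure.

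**Step 2: a cutoff.** Let $r=\beta\varepsilon R$, where the absolute constant $\beta$ is chosen in Step 5. No constant before that choice depends on $\beta$. Put

$$\Lambda=M/r^2,\qquad q=m^{1/4}r.$$

We may assume $q\le1/2$ and $\Gamma<\infty$, since otherwise the theorem is trivial. With $\Omega_t$ as in Lemma 1(c), define

$$\chi(x)=\min\big\{1,\ \big(r^{-1}\operatorname{dist}(x,\Omega_{r^2}^{\,c})-1\big)_+\big\}.$$

This function is $1/r$-Lipschitz and is supported in $\operatorname{int}\Omega$. Lemma 1(a,c) gives

$$\gamma(\Omega\cap\{\chi<1\})\le Cq. \tag{8}$$

By (6), on the support of $\chi$,

$$|\lambda(x)|\le M/r,\qquad|\langle\lambda(x),x\rangle|\le\Lambda. \tag{9}$$

On $\Omega_{r^2/q}$ the second bound improves to $q\Lambda$, and $\gamma(\Omega\setminus\Omega_{r^2/q})\le Cq$. Hence the bounded field $F=\chi\lambda$, extended by zero, satisfies

$$\int|\langle F,x\rangle|\,d\gamma\le Cq\Lambda. \tag{10}$$

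**Step 3: the good set.** Define the nonnegative measure

$$\nu=\chi\big(\operatorname{div}\lambda+\tfrac12\|Df\|_F^2\big)+\|Df\|_F^2.$$

The product rule gives $\operatorname{div}F=\chi\operatorname{div}\lambda+\langle\nabla\chi,\lambda\rangle$. With (9), this yields the following inequalities between measures:

$$\|Df\|_F^2\le\nu,\qquad\operatorname{div}F\le\nu+\Lambda,\qquad\nu\le\operatorname{div}F+\Lambda1_{\Omega\cap\{\chi<1\}}+\tfrac32\|Df\|_F^2. \tag{11}$$

Since $F$ is bounded, expanding cutoffs justify testing these against Gaussian densities. Test the last one against $\varphi$ and integrate by parts. By (8) and (10),

$$\int\varphi\,d\nu\le C(q\Lambda+\Gamma^2).$$

Let $G$ be the square function of $w=(f,\sqrt M\chi)$. By (F2) and (8), $\int G\,d\gamma\le C(q\Lambda+\Gamma^2)$.

Call $x$ *good* if $\chi(x)=1$, $\nu^*(x)\le\Lambda$ and $G(x)\le\Lambda$. By (8), (F3) and Markov's inequality,

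$$\gamma(\Omega\setminus\{\text{good points}\})\le C(q+\Gamma^2/\Lambda). \tag{12}$$

**Step 4: an averaged quadratic bound.** Fix a good $x$ and $0<t\le r^2$, and put $h_t=X_t-x$. Multiply (7), with $x'=X_t$, by $\chi(X_t)$ and take expectations. There are three terms.

First, $h_t=(1-e^t)X_t+e^ts_t\xi$. Gaussian integration by parts, (9) and (11) give

$$\mathbb E\langle F(X_t),h_t\rangle\le(e^t-1)\Lambda+e^ts_t^2\big(U_t\nu(x)+\Lambda\big).$$

Second, $h_t=(e^{-t}-1)x+s_t\xi$. Integration by parts and (9) give

$$\big|\mathbb E\,\chi(X_t)\langle\lambda(x),h_t\rangle\big|\le t\Lambda+s_t^2|\lambda(x)|/r\le3t\Lambda.$$

Third, (F1) and (F2) give $\mathbb E|f(X_t)-f(x)|^2\le2t\,U_t\nu(x)+t\Lambda$. Altogether,

$$\mathbb E\big[\chi(X_t)\Delta_x(h_t)\big]\le Ct\big(\Lambda+U_t\nu(x)\big), \tag{13}$$

where the integrand is zero wherever $\chi$ vanishes. Applying (F2) to the last component of $w$ also gives

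$$\mathbb E[1-\chi(X_t)]\le\sqrt{t\Lambda/M}=\sqrt t/r. \tag{14}$$

**Step 5: from the average to every direction.** Let $0<|h|\le r/60$ and $T=8|h|^2\le r^2/400$. Since $\nu^*(x)\le\Lambda$, some $t\in[T/2,T]$ has $U_t\nu(x)\le2\Lambda$. For this $t$, the right side of (13) is at most $C_1\Lambda t$.

By Markov's inequality and (14), $h_t$ lies in the convex set

$$S=\{\Delta_x\le20C_1\Lambda t\}$$

with probability at least $9/10$. A convex set of standard Gaussian measure at least $9/10$ contains the closed unit ball. Otherwise it would lie in a halfspace $\{\langle e,\xi\rangle\le1\}$ with $|e|=1$, whose measure is below $0.85$. Thus $S$ contains the ball of radius $s_t$ centered at $-ax$, where $a=1-e^{-t}\le t$. Since $s_t\ge\sqrt t\ge2|h|$, it contains $2h-ax$.

It remains to remove the drift $-ax$. We have $(1+r^2)x\in\Omega$, so (9) gives $\Delta_x(r^2x)\le2M$. Convexity and $\Delta_x(0)=0$ then give $\Delta_x(ax)\le2\Lambda t$. Consequently

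$$\Delta_x(h)\le\tfrac12\Delta_x(2h-ax)+\tfrac12\Delta_x(ax)\le C_2\Lambda|h|^2.$$

Choose $\beta=\max\{60,2\sqrt{C_2}\}$. Then $r/60\ge\varepsilon R$, $C_2\Lambda\le1/(2\varepsilon^2)$ and $|\lambda(x)|\le M/r\le R/\varepsilon$. Every good point is therefore $\varepsilon$-regular, and (12) is the claimed bound. □

### A2.3 Proof of Theorem 2

We replace $f$ by a backbone of controlled sensitivity that agrees with it on most bounded contexts. Assume $f=Pf$. Intersect each cell with $\{|f|\le R\}$ to obtain convex sets $S_j$ on which $f$ equals an affine map $f_j$. Put $r=\varepsilon R$, $B=nm^{1/4}R$ and $J=\{j:\|Df_j\|_F\le1/\varepsilon\}$. Define the locally Lipschitz map

$$\tilde f(x)=\sum_{j\in J}\min\{1,\ \operatorname{dist}(x,S_j^c)/r\}\,f_j(x).$$

By Lemma 1(a,b),

$$\gamma\{|f|\le R,\ \tilde f\ne f\}\le\gamma(E_r)+\varepsilon\sum_{j\notin J}\gamma(S_j)\|Df_j\|_F\le CB\varepsilon,$$

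$$\mathbb E\|D\tilde f\|_F^2\le\frac2\varepsilon\sum_{j\in J}\gamma(S_j)\|Df_j\|_F+\frac{2R^2}{r^2}\gamma(E_r)\le\frac{CB}\varepsilon.$$

Boundedness and regularity at $x$ depend on the backbone only through its value at $x$. Theorem 1 now gives $p_\varepsilon(f)\le CB\varepsilon+p_\varepsilon(\tilde f)\le CB\varepsilon$. □

## A3 ADDENDUM TO SECTION 3: PROOFS

### A3.1 Proof of Theorem 3

Regularity gives quadratic growth of a dual function on a ball that contains the cold start. All three parts follow from this.

**Step 1: dual growth.** Let $\phi(z)=\frac12|z-u_0|^2$ on $\mathcal C_2$ and $+\infty$ elsewhere. Its conjugate $\phi^*$ has a $1$-Lipschitz gradient. Define

$$\psi(\mu)=\phi^*(A^\top\mu)-\langle\mu,x\rangle=\sup_h\big\{\langle\mu,h\rangle-V_y(x+h)-\tfrac12|h|^2\big\}.$$

Then $\nabla\psi(\mu)=A\Pi_{\mathcal C_2}(u_0+A^\top\mu)-x$ is $1$-Lipschitz, and the minimizers of $\psi$ are exactly the multipliers.

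Convexity and (2) imply $\lambda=\nabla V_y(x)$, so $\psi(\lambda)=-V_y(x)$. Taking $h=\varepsilon^2e/2$ in the supremum and using (2) gives

$$\psi(\lambda+e)-\psi(\lambda)\ge\tfrac14\varepsilon^2|e|^2\qquad\text{for }|e|\le2R/\varepsilon. \tag{15}$$

Hence $\lambda$ is the unique multiplier.

**Step 2: the backward system.** If $Q$ exists, then $H=\nabla^2\psi(\lambda)$, and (15) gives $H\succeq\frac12\varepsilon^2I$. The Woodbury identity and (1) give

$$K^{-1}=I+(I-Q)A^\top H^{-1}A.$$

Thus $\|K^{-1}\|\le1+2\varepsilon^{-2}$ and $\|K\|\le2$. By triangularity, $K_{\mathbf{NN}}$ and its inverse are diagonal blocks of $K$ and $K^{-1}$. This proves (a).

**Step 3: Dykstra's algorithm.** Iteration (3) is gradient descent on $\psi$ with unit step. Smooth convexity gives

$$\langle\nabla\psi(\mu),\mu-\lambda\rangle\ge\psi(\mu)-\psi(\lambda)+\tfrac12|\nabla\psi(\mu)|^2.$$

Hence $|\mu_{k+1}-\lambda|^2\le|\mu_k-\lambda|^2-2(\psi(\mu_k)-\psi(\lambda))$. Since $|\mu_0-\lambda|\le R/\varepsilon$, (15) applies at every step and proves (b).

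**Step 4: Douglas–Rachford.** In (4), $z=\operatorname{prox}_\phi(s)$, so $a=s-z\in\partial\phi(z)$. Also $a^\star=A^\top\lambda\in\partial\phi(\bar y)$. Put

$$\zeta=z-\bar y,\qquad\alpha=a-a^\star,\qquad w=P\alpha+(I-P)\zeta,\qquad E=|w|^2+\langle\alpha,\zeta\rangle.$$

Then $s-s^\star=\zeta+\alpha$, the next state is $s^+=s-\omega w$, and $\langle w,s-s^\star\rangle=E$. Strong convexity gives $\langle\alpha,\zeta\rangle\ge|\zeta|^2$. Therefore

$$|s^+-s^\star|^2\le|s-s^\star|^2-\omega(2-\omega)E. \tag{16}$$

Let $B$ be the Bregman divergence of $\phi^*$ from $a^\star$. It satisfies $B(a)\le\langle\alpha,\zeta\rangle$ and $\nabla B(a)=\zeta$. Since $\nabla B$ is $1$-Lipschitz,

$$\psi(\lambda+A\alpha)-\psi(\lambda)=B(a-P\alpha)\le\langle\alpha,\zeta\rangle+\tfrac12|\zeta|^2+|P\alpha|^2\le\tfrac32E.$$

Suppose $|s-s^\star|\le2R/\varepsilon$. Then $|A\alpha|\le2R/\varepsilon$, and (15) gives $|A\alpha|^2\le6E/\varepsilon^2$. Thus

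$$|s-s^\star|^2=|\zeta|^2+2\langle\alpha,\zeta\rangle+|P\alpha|^2+|A\alpha|^2\le9E/\varepsilon^2.$$

Finally, $|s_0-s^\star|^2=|y-P\bar y|^2+|\lambda|^2\le4R^2/\varepsilon^2$. Induction with (16) proves (c). □

### A3.2 Proof of Theorem 4

We show that every coordinate of $u^\star$ keeps a margin from its bounds. Fix a feasible $x$, write $w$ for the perturbed raw output, and put

$$\rho=\frac{p\tau}{2d},\qquad\eta=\frac{\varepsilon^2\rho}8.$$

Call $w$ regular if $x$ is bounded and $\varepsilon$-regular for this output. On each line parallel to a coordinate axis, the conditional density of $w$ is at most $1/(\tau\sqrt{2\pi})$.

**Step 1: clipped coordinates.** For regular $w$, the point $u^\star(w)$ is the unique solution of $Pu=Pw$ and $A\Pi_{\mathcal C_2}(u)=x$. Suppose $u_i^\star(w)\ge b_i$, $t\ge0$, and $w+te_i$ is also regular. Uniqueness gives $u^\star(w+te_i)=u^\star(w)+te_i$.

On each line parallel to $e_i$, the regular points with $u_i^\star\in[b_i,b_i+\rho]$ therefore form a set of diameter at most $\rho$. The same holds at lower bounds. Discard these events, whose total probability is at most $2d\rho/(\tau\sqrt{2\pi})$.

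For the remaining regular $w$, no coordinate of $u^\star$ equals a bound. So $Q$ is the projector onto the free coordinates, and $H\succ0$. Solving the two equations above near $w$ shows that $w\mapsto\bar y$ is locally affine, with Jacobian

$$J=Q-QA^\top H^{-1}AQ=PK^{-1}Q.$$

**Step 2: a free coordinate near a bound must move.** Suppose the free coordinate $i$ is within $\eta$ of a bound. We claim $J_{ii}\ge\varepsilon^2/4$. Let $a_j=Ae_j$ and $\ell=a_i^\top H^{-1}a_i$, so that $J_{ii}=1-\ell$. The claim is trivial if $a_i=0$.

Otherwise take $v=\pm H^{-1}a_i/|H^{-1}a_i|$, with the sign for which $A^\top v$ moves coordinate $i$ toward that bound. Then

$$\psi(\lambda+\rho v)-\psi(\lambda)=\int_0^\rho\big\langle A^\top v,\ \Pi_{\mathcal C_2}(u^\star+tA^\top v)-\bar y\big\rangle\,dt.$$

Each coordinate moves by at most $\rho$, so clipped coordinates contribute nothing. Coordinate $i$ contributes at most $\rho\eta$. Every other free coordinate $j$ contributes at most $\rho^2\langle a_j,v\rangle^2/2$. Since $H\preceq I$,

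$$\sum_{j\ne i,\ j\text{ free}}\langle a_j,v\rangle^2=\frac{\ell(1-\ell)}{|H^{-1}a_i|^2}\le1-\ell.$$

Now (15) gives $\varepsilon^2\rho^2/4\le\rho\eta+J_{ii}\rho^2/2$, which proves the claim.

**Step 3: the margin.** The function $t\mapsto\bar y_i(w+te_i)$ is nondecreasing and Lipschitz. The set where it lies in a given interval of length $\eta$ and has slope at least $\varepsilon^2/4$ has measure at most $4\eta/\varepsilon^2=\rho/2$. Summing over the bounds and adding Step 1, we discard probability at most $3d\rho/(\tau\sqrt{2\pi})\le p$.

For every remaining regular $w$, all coordinates of $u^\star$ are more than $\eta$ from their bounds. Iteration (3) clips the correct coordinates once $|\mu_k-\lambda|<\eta$. The argument clipped in (4) tends to $(\bar y+u^\star)/2$, whose margin exceeds $\eta/2$, so $|s_k-s^\star|<\eta$ suffices. Theorem 3 gives the iteration count. The identified $Q$ is then the true one, and the reduced backward pass applies $J$. □

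## A4 ADDENDUM TO SECTION 4: CONSTRUCTIONS

### A4.1 Proof of Proposition 1

**Step 1: the instance.** Use variables $a_j,b_j\ge0$ for $1\le j\le k$, the cost $\langle\mathbf c,z\rangle=\sum_j5^{-j}(a_j+b_j)$, and the equalities

$$a_1-b_1=\zeta_1,\qquad a_j-b_j-\tfrac32(a_{j-1}+b_{j-1})=\zeta_j\quad(j\ge2).$$

The rows are orthogonal, with squared norms $2$ and $13/2$. Normalizing them defines $A$ and $x$. Choose $x_0$ so that $\mathbb E\zeta_j=-1$ for all $j$.

Let $t_1=\zeta_1$ and $t_j=\frac32|t_{j-1}|+\zeta_j$. The point $z^\star(x)$ with $a_j=(t_j)_+$ and $b_j=(-t_j)_+$ is feasible. Almost surely no $t_j$ is zero.

**Step 2: the optimal face.** Let $\eta_j$ be whichever of $a_j,b_j$ vanishes at $z^\star$. These variables are coordinates on $\{Az=x\}$, and

$$a_j+b_j=\operatorname{sign}(t_j)(a_j-b_j)+2\eta_j.$$

The coefficient of $\eta_j$ in the cost is therefore at least $2\cdot5^{-j}(1-\sum_{i\ge1}0.3^i)>0$. Hence $z^\star$ is the unique minimizer of the cost, and $z^\star-\mathbf c$ projects onto $z^\star$ with strict complementarity.

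Every optimal backbone thus has $\bar y=z^\star$ almost surely. On this face $H=A_BA_B^\top$, where $A_B$ is the square matrix of free columns. The matrix $A_B^{-1}$ is the derivative of the free coordinates of $z^\star$ with respect to $x$. Since $|\partial t_k/\partial x_1|=\sqrt2\,(3/2)^{k-1}$, we get $\|H^{-1}\|\ge2^k$. The eigenvalue correspondence in Section 2.1 proves (a).

**Step 3: the network.** A ReLU network computes $z^\star-\mathbf c$. Layer $j$ stores $(\pm t_i)_+$ for $i\le j$ and $(\pm\zeta_i)_+$ for $i>j$.

A Gaussian union bound gives $\max_j|\zeta_j+1|\le1/4$ with probability at least $1-2k^{-3}$. On this event, induction gives $|t_j|\le5/4$, so $|z^\star|+|\mathbf c|\le R$. For $f=0$ we have $|P\bar y|\le|Pz^\star|\le R$. This proves (b). □

### A4.2 Proof of Theorem 5

**Part (a).** Write $z=(z_0,\dots,z_k)$ and $Az=z_0$, and take $x_0=0$. Use the rescaled coordinates $t_0=z_0$ and $t_j=2^{k-j}z_j$ for $j\ge1$. Let

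$$\mathsf T(t)=2|t|-1,\qquad\mathcal C_2=\{z:t_j\ge\mathsf T(t_{j-1}),\ 1\le j\le k\}.$$

For $|x|\le1$, let $z^\star(x)$ have $t_j=\mathsf T^j(x)$. Let $\mathbf c$ be the unit vector for which $\langle\mathbf c,z\rangle$ is a positive multiple of $\sum_{j\ge1}5^{-j}t_j$. Set $f=Pz^\star-\mathbf c$ on $[-1,1]$, and extend it continuously by constants.

This backbone has $2^k+2$ pieces. Since $|Pz^\star|^2\le4/3$, it satisfies $|f|\le3$. With $p=\mathbb P(|x|\le1)\ge0.48/\sigma$,

$$\Gamma^2=p\sum_{j=1}^k4^{2j-k}\le\tfrac{16}{15}\,4^kp.$$

For almost every $x\in[-1,1]$, exactly one linear branch of each constraint is active at $z^\star(x)$. Use the slacks of these branches as coordinates on $\{Az=x\}$. The $j$th slack has coefficient at least $5^{-j}(1-\sum_{i\ge1}0.4^i)>0$ in $\sum_i5^{-i}t_i$. So $f(x)$ projects onto $z^\star(x)$ with strict complementarity.

The active face of $\mathcal C_2$ is an edge with direction $v=dz^\star/dx$. Thus $Q=vv^\top/|v|^2$ and $H=|v|^{-2}<4^{-k}<\varepsilon^2/2$. The context is therefore singular with probability at least $p$. The two lower bounds follow from $\Gamma^2\varepsilon^2\le5p$ and $nR\varepsilon/\sigma\le9/\sigma$.

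Finally, clip the argument of $\mathsf T,\dots,\mathsf T^\ell$ to $[-1,1]$. The resulting functions are affine combinations of the same $2^\ell+1$ ReLU units. Each layer can therefore compute $\ell$ further iterates, while at most $k$ units carry the earlier ones.

**Part (b).** Rescale so that $x\sim\gamma$. We first find distinct vectors $g_i$ with $|g_i|>1/2$ such that $F(x)=\max_i\langle g_i,x\rangle$ lies in a fixed interval of length $Cm^{-1/4}$ with probability at least $1/2$. For $m$ below any absolute constant, $F(x)=x_1$ suffices.

For large $m$, draw $N=\lceil e^{\sqrt m}\rceil$ independent vectors $g_i\sim\mathcal N(0,I/m)$. All have norm above $1/2$ with probability at least $1-Ne^{-cm}\ge3/4$. Jointly in $x$ and the $g_i$, the variable $F(x)$ has the law of $|x|Z/\sqrt m$, where $Z$ is the maximum of $N$ independent standard normals and is independent of $x$. We have $\operatorname{Var}Z\le C/\ln N$ (Boucheron & Thomas, 2012) and $\mathbb E|Z|\le C\sqrt{\ln N}$. Hence

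$$\mathbb E|F-\mathbb EZ|\le\mathbb E\Big|\frac{|x|}{\sqrt m}-1\Big|\,\mathbb E|Z|+\sqrt{\operatorname{Var}Z}\le Cm^{-1/4}.$$

Markov's inequality, first in the $g_i$ and then in $x$, gives the required vectors.

Put $\theta=\varepsilon/3$. By the pigeonhole principle, some $b$ satisfies

$$\mathbb P\big(0<F(x)-b\le\theta R\big)\ge c\min\{1,\ m^{1/4}\varepsilon R\}.$$

Take $\mathcal C_2=\{(z_0,z'):F(z')-b\le\theta z_0\}$, $A(z_0,z')=z'$ and $f=0$. On the displayed event, $\bar y=((F(x)-b)/\theta,\ x)$, so the context is bounded. Almost surely a single facet, with normal $(-\theta,g_i)$, is active, and its multiplier is positive. Therefore

$$H=I-\frac{g_ig_i^\top}{\theta^2+|g_i|^2}.$$

Its least eigenvalue is $\theta^2/(\theta^2+|g_i|^2)<4\theta^2<\varepsilon^2/2$, so the context is $\varepsilon$-singular. □
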